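\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{A short proof of total variation error bounds\\
for Schr\"odinger-F\"ollmer samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger-F\"ollmer sampler (SFS) draws from a distribution on $\R^d$
by discretizing a diffusion that reaches this distribution at time one. Wang
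and Zhang (arXiv:2611.12447) recently bounded its total variation error by
$\mathcal{O}(dh|\ln h|+d/M)$, where $h$ is the step-size and $M$ is the number
of Monte Carlo samples per step. Their proof uses third-order regularization
estimates for a Kolmogorov equation and Malliavin calculus. We prove the same
theorem by one explicit change of measure, which spreads each error in the
drift evenly over the time that remains. The argument needs two fewer
derivatives of the target density and gives the stronger bound
$\mathcal{O}(\sqrt d\,h|\ln h|+1/M)$. For the exact drift it gives
$\mathcal{O}(h\sqrt{d|\ln h|})$.
\end{abstract}

\section{Introduction}

Many computations in statistics and physics require samples from a
distribution
\[
 \mu(\mathrm{d}x)\propto e^{-V(x)}\dd x,\qquad x\in\R^d .
\]
Langevin Monte Carlo produces them by discretizing a diffusion whose invariant
law is $\mu$. Its discretization error is well understood, see for instance
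\cite{MFWB,AC}, but the chain must run until it mixes, and this can take very
long when $\mu$ has several modes.

The Schr\"odinger-F\"ollmer sampler of Huang et al.\ \cite{Huang} works on a
fixed time interval. It is the Euler scheme, with step-size $h$, for
F\"ollmer's diffusion \cite{Follmer}, which starts at the origin and has law
$\mu$ at time one. The drift is a ratio of two Gaussian integrals. If these
are not known, each step estimates them from $M$ fresh samples. In the
$L^2$-Wasserstein distance, the error bound $\mathcal{O}(\sqrt h+1/\sqrt M)$
of \cite{Huang,Jiao} was improved to $\mathcal{O}(h+1/\sqrt M)$ in
\cite{WZtemp}, for a version with a temperature $\beta$. A scheme of higher
order is analyzed in \cite{LWZ}.

In the total variation distance, Kaneko and Nakano \cite{KN} obtained the rate
$\mathcal{O}(\sqrt h)$ for the exact drift under weak hypotheses. Wang and
Zhang \cite[Theorems 3.3 and 3.6]{WZ} reached almost first order:
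\begin{equation}\label{eq:WZ}
 \|\Law(Y_1)-\mu\|_{\TV}\le Cdh|\ln h|,\qquad
 \|\Law(\tilde Y_1)-\mu\|_{\TV}\le Cdh|\ln h|+\frac{Cd}{M}.
\end{equation}
Here $Y_1$ and $\tilde Y_1$ are the outputs with exact and with estimated
drift. They assume that the density $g$ of $\mu$ relative to a Gaussian is
$C^4$ and bounded away from zero, and that $g,\nabla g,\nabla^2g,\nabla^3g$
are Lipschitz. Their proof differentiates the stochastic flow three times,
bounds three derivatives of the solution of the Kolmogorov equation by the
Bismut-Elworthy-Li formula, and removes a non-integrable singularity by a
Malliavin integration by parts for the scheme. It also has to control the
time derivative of the drift near $t=1$. This raises a question:

\medskip
\emph{Can \eqref{eq:WZ} be proved without any regularization estimate?}
\medskip

We show that it can. Let $X$ be the exact diffusion, and let $r_t$ be its
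drift minus the drift of the scheme, both evaluated along $X$. We set
\begin{equation}\label{eq:shift}
 a_t:=\int_0^t\frac{r_s}{1-s}\dd s,\qquad Z_t:=X_t-(1-t)a_t .
\end{equation}
Then $Z_1=X_1$ has law $\mu$, and $Z$ follows the scheme up to a drift error
of the size of $a$. By Girsanov's theorem, the sampling error is at most a
constant times the $L^2$ norm of $a$. This norm is much smaller than that of
$r$. Indeed, the F\"ollmer drift is a martingale, so the contributions of
different time steps to $a_t$ are orthogonal, apart from a Monte Carlo bias of
order $1/M$.

The general method is not new. Forcing two processes to meet at a given time,
and paying for this by a change of measure, is due to Arnaudon, Thalmaier and
Wang \cite{ATW}; see \cite{Wang11} for a coupling drift that is singular at
the meeting time. The closest work is that of Altschuler and Chewi
\cite[Theorem 1.2]{AC}, who bound relative entropy by local weak and strong
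errors. Our inequality \eqref{eq:key} has the same form as theirs, including
the logarithm. Their theorem covers general Markov kernels, requires
regularity and cross-regularity estimates for them, and is proved by
optimizing a sequence of shifts. We do not use it. Because $r$ is measured
along the exact path, the shift is the explicit integral \eqref{eq:shift}, and
there is no error recursion to solve and no last step to treat separately.

Girsanov's theorem and the martingale property were already combined for SFS
in \cite{KN}, without a shift. Orthogonality of centered local errors is the
classical mechanism of mean-square analysis \cite{MT}. That the Monte Carlo
drift has bias of order $1/M$, and that this bias determines the rate in $M$,
is taken from \cite{WZ}. For the related denoising diffusion sampler, a total
variation rate $\sqrt d/N$ in $N$ steps, up to logarithms and a smoothness
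parameter, was obtained by another method in \cite{JZL}.

The contributions of this paper are the following.
\begin{itemize}
\item We give one short proof of both bounds in \eqref{eq:WZ}. It uses only
textbook stochastic calculus and the inequalities of Pinsker and Poincar\'e,
and it needs no assumption on $\nabla^2g$ or $\nabla^3g$ beyond Lipschitz
continuity of $\nabla g$.
\item For the exact drift, the proof gives
$\|\Law(Y_1)-\mu\|_{\TV}\le Ch\sqrt{d|\ln h|}$.
\item For the estimated drift, it gives
$\|\Law(\tilde Y_1)-\mu\|_{\TV}\le C\sqrt d\,h|\ln h|+C/M$.
\end{itemize}

Section \ref{sec:diffusion} describes the diffusion, and Section
\ref{sec:samplers} defines the samplers and states the results. Section
\ref{sec:prelim} contains two one-step estimates, from which the theorems are
deduced in Section \ref{sec:proof}. Section \ref{sec:conclusion} concludes.
The appendix recalls the proof of two classical facts about the diffusion.

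\section{Schr\"odinger-F\"ollmer diffusion with temperatures}
\label{sec:diffusion}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and
$\|U\|_{L^2}:=(\E\|U\|^2)^{1/2}$ for a random vector $U$. Fix positive
integers $N$ and $M$, and put
\[
 h:=1/N,\qquad t_n:=nh,\qquad I_n:=[t_n,t_{n+1}),\qquad \ell_h:=1+|\ln h| .
\]
Note that $\ell_h\le3|\ln h|$ when $N\ge2$. The letter $C$ denotes constants
that depend only on the temperature $\beta$ and on the numbers $L_g,\rho$ of
Assumption \ref{ass:g}. The symbol $\tilde{\mathcal{O}}$ suppresses
logarithmic factors.

A probability space $(\Omega,\F,\PP)$ carries a $d$-dimensional Brownian
motion $W$ and, independently of it, a family
$\xi=(\xi_{n,j})_{0\le n<N,\,1\le j\le M}$ of independent standard Gaussian
vectors in $\R^d$. We use two filtrations, both completed by the null sets:
\[
 \F_t:=\sigma(\xi;\ W_s,\ s\le t),\qquad
 \G_n:=\sigma(\xi_{k,j},\ k<n,\ j\le M;\ W_s,\ s\le t_n)\subset\F_{t_n}.
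\]
Thus $\F_0$ contains all the Monte Carlo samples, while $\G_n$ contains only
those drawn before step $n$.

As in \cite{WZ}, $\|\nu-\nu'\|_{\TV}$ is the supremum of
$|\int\varphi\dd\nu-\int\varphi\dd\nu'|$ over Borel functions with
$|\varphi|\le1$. The relative entropy is
$\KL(\nu\,|\,\nu'):=\int\ln(\mathrm{d}\nu/\mathrm{d}\nu')\dd\nu$. We use three
standard facts; see \cite[Section 3.5]{KS} for the first and
\cite[Chapters 3 and 4]{BLM} for the others.
\begin{itemize}
\item[(G)] \emph{Girsanov's theorem.} Let $\theta$ be
$(\F_t)$-progressively measurable, with $\int_0^1\|\theta_t\|^2\dd t$ bounded
by a constant. Then
\[
 \frac{\mathrm{d}\QQ}{\mathrm{d}\PP}
 :=\exp\Big(-\int_0^1\langle\theta_t,\mathrm{d}W_t\rangle
 -\frac12\int_0^1\|\theta_t\|^2\dd t\Big)
\]
defines a probability measure that agrees with $\PP$ on $\F_0$, and under
which $W_t+\int_0^t\theta_s\dd s$ is an $(\F_t)$-Brownian motion. Taking
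logarithms and expectations gives
$\KL(\PP\,|\,\QQ)=\frac12\E\int_0^1\|\theta_t\|^2\dd t$.
\item[(E)] \emph{Data processing and Pinsker's inequality.} Relative entropy
does not increase when both measures are pushed forward by the same measurable
map, and $\|\nu-\nu'\|_{\TV}^2\le2\KL(\nu\,|\,\nu')$.
\item[(P)] \emph{Gaussian Poincar\'e inequality.} If $\zeta$ is a standard
Gaussian vector and $F:\R^d\to\R$ is $C^1$ and $L$-Lipschitz, then
$\operatorname{Var}F(\zeta)\le L^2$.
\end{itemize}

\subsection{The Schr\"odinger-F\"ollmer process with temperatures}

Fix $\beta>0$. Our only hypothesis is the following one. It consists of
Assumptions 2.1 and 2.2 of \cite{WZ}, and it is implied by the hypotheses
under which \eqref{eq:WZ} is stated there.

\begin{assumption}\label{ass:g}
The target $\mu$ has a density $g\in C^1(\R^d)$ with respect to
$\mathcal{N}(0,\beta\mathbf{I}_d)$. Both $g$ and $\nabla g$ are
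$L_g$-Lipschitz, and $g\ge\rho$ for some $\rho>0$.
\end{assumption}

With $\zeta$ a standard Gaussian vector, let
$q(x,t):=\E\,g(x+\sqrt{(1-t)\beta}\,\zeta)$ and
\begin{equation}\label{eq:f}
 f(x,t):=\beta\nabla\ln q(x,t)
 =\frac{\beta\,\E\,\nabla g(x+\sqrt{(1-t)\beta}\,\zeta)}
        {\E\,g(x+\sqrt{(1-t)\beta}\,\zeta)} .
\end{equation}
The Schr\"odinger-F\"ollmer process is the solution of
\begin{equation}\label{eq:sde}
 \mathrm{d}X_t=f(X_t,t)\dd t+\sqrt\beta\dd W_t,\qquad X_0=0,\qquad t\in[0,1].
\end{equation}
The first lemma applies to $f(\cdot,t)$ when $\nu$ is Gaussian, and to the
Monte Carlo drift when $\nu$ is an empirical measure.

\begin{lem}\label{lem:lip}
Under Assumption \ref{ass:g}, let $\nu$ be a probability measure on $\R^d$
with finite first moment. Then the map
\[
 x\longmapsto
 \frac{\beta\int\nabla g(x+y)\,\nu(\mathrm{d}y)}{\int g(x+y)\,\nu(\mathrm{d}y)}
\]
is bounded by $\hat L_f:=\beta L_g/\rho$ and is Lipschitz with constant
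$L_f:=(1+L_g/\rho)\hat L_f$.
\end{lem}

\begin{proof}
The numerator is bounded by $\beta L_g$ and is $\beta L_g$-Lipschitz. The
reciprocal of the denominator is bounded by $1/\rho$ and is
$L_g/\rho^2$-Lipschitz. Multiply the two.
\end{proof}

The next proposition is classical; see \cite{Follmer} and
\cite[Section 2.5]{Lehec}. A proof is included in Appendix \ref{app}.

\begin{prop}\label{prop:follmer}
Under Assumption \ref{ass:g}, equation \eqref{eq:sde} has a unique strong
solution. Its endpoint $X_1$ has law $\mu$, and $u_t:=f(X_t,t)$ is an
$(\F_t)$-martingale.
\end{prop}

\section{Schr\"odinger-F\"ollmer samplers with temperatures}
\label{sec:samplers}

\subsection{The sampler with exact drift}

When $f$ can be evaluated, the sampler is
\begin{equation}\label{eq:exact}
 Y_{t_{n+1}}=Y_{t_n}+hf(Y_{t_n},t_n)+\sqrt\beta\,(W_{t_{n+1}}-W_{t_n}),
 \qquad Y_0=0,\quad 0\le n<N .
\end{equation}

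\begin{thm}[Main result: exact drift]\label{thm:exact}
Under Assumption \ref{ass:g}, for every $N\ge1$,
\[
 \|\Law(Y_1)-\mu\|_{\TV}\le Ch\sqrt{d\,\ell_h},
\]
where $C$ depends only on $L_g$, $\rho$ and $\beta$.
\end{thm}

This implies the first bound in \eqref{eq:WZ} for every $N\ge2$. For $N=1$
that bound has to be excluded, since $Y_1$ is then Gaussian and $h|\ln h|=0$.

\subsection{The sampler with inexact drift}

When $f$ cannot be evaluated, step $n$ uses the estimator
\begin{equation}\label{eq:ftilde}
 \tilde f(x,t_n):=
 \frac{\beta\sum_{j=1}^M\nabla g(x+\sqrt{(1-t_n)\beta}\,\xi_{n,j})}
      {\sum_{j=1}^M g(x+\sqrt{(1-t_n)\beta}\,\xi_{n,j})},
\end{equation}
and the sampler becomes
\begin{equation}\label{eq:inexact}
 \tilde Y_{t_{n+1}}=\tilde Y_{t_n}+h\tilde f(\tilde Y_{t_n},t_n)
 +\sqrt\beta\,(W_{t_{n+1}}-W_{t_n}),\qquad \tilde Y_0=0,\quad 0\le n<N .
\end{equation}

\begin{thm}[Main result: inexact drift]\label{thm:inexact}
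Under Assumption \ref{ass:g}, for all $N,M\ge1$,
\[
 \|\Law(\tilde Y_1)-\mu\|_{\TV}\le C\sqrt d\,h\,\ell_h+\frac CM,
\]
where $C$ depends only on $L_g$, $\rho$ and $\beta$.
\end{thm}

This implies the second bound in \eqref{eq:WZ}, which is stated in \cite{WZ}
for $N\ge4$. For fixed $L_g,\rho,\beta$, accuracy $\epsilon$ is therefore
reached with $N=\tilde{\mathcal{O}}(\sqrt d/\epsilon)$ steps and
$M=\mathcal{O}(1/\epsilon)$ samples per step. The total number of samples is
$\tilde{\mathcal{O}}(\sqrt d/\epsilon^2)$, compared with
$\tilde{\mathcal{O}}(d^2/\epsilon^2)$ in \cite[Proposition 3.7]{WZ}.

\section{Preliminary results}
\label{sec:prelim}

Assumption \ref{ass:g} is in force from now on.

\subsection{Estimates of the Monte Carlo drift}

\begin{lem}\label{lem:mc}
For all $x\in\R^d$ and $0\le n<N$,
\[
 \|\tilde f(x,t_n)-f(x,t_n)\|_{L^2}\le\frac{C}{\sqrt M},\qquad
 \|\E\tilde f(x,t_n)-f(x,t_n)\|\le\frac CM .
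\]
\end{lem}

\begin{proof}
Put $y_j:=x+\sqrt{(1-t_n)\beta}\,\xi_{n,j}$, and let $\bar G$ and $\bar H$ be
the averages over $j\le M$ of
\[
 G_j:=g(y_j),\qquad H_j:=\beta\nabla g(y_j)-f(x,t_n)\,G_j .
\]
Then $\tilde f(x,t_n)-f(x,t_n)=\bar H/\bar G$ and $\bar G\ge\rho$. By
\eqref{eq:f} we have $\E H_j=0$, and by (P) we have
$\operatorname{Var}G_j\le\beta L_g^2$. Centering the two terms of $H_j$ gives
$\|H_j\|_{L^2}\le\beta L_g+\hat L_f\sqrt\beta L_g$. By independence, both
$\|\bar H\|_{L^2}$ and $\|\bar G-\E\bar G\|_{L^2}$ are at most $C/\sqrt M$.
The first bound follows. Since $\E\bar H=0$, the Cauchy-Schwarz inequality
gives the second:
\[
 \Big\|\E\frac{\bar H}{\bar G}\Big\|
 =\Big\|\E\Big[\bar H\Big(\frac1{\bar G}-\frac1{\E\bar G}\Big)\Big]\Big\|
 \le\frac{\|\bar H\|_{L^2}\,\|\bar G-\E\bar G\|_{L^2}}{\rho^2}
 \le\frac CM . \qedhere
\]
\end{proof}

\subsection{Estimates of the drift error along the exact process}

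To treat both samplers at once, let $b_n:=f(\cdot,t_n)$ in the exact case and
$b_n:=\tilde f(\cdot,t_n)$ in the inexact case. By Lemma \ref{lem:lip}, $b_n$
is bounded by $\hat L_f$ and $L_f$-Lipschitz for every value of $\xi$. Define
\begin{equation}\label{eq:r}
 r_t:=u_t-b_n(X_{t_n}),\qquad t\in I_n .
\end{equation}
Then $\|r_t\|\le2\hat L_f$, and $r_t$ is measurable with respect to both
$\F_t$ and $\G_{n+1}$.

\begin{lem}\label{lem:r}
The conditional mean $m_n:=\E[r_t\,|\,\G_n]$ is the same for all $t\in I_n$.
Moreover $\|r_t\|_{L^2}\le\sigma$ and $\|m_n\|_{L^2}\le\delta$, where
\[
 (\sigma^2,\delta):=
 \begin{cases}
  (Cdh,\ 0)&\text{in the exact case},\\
  (Cdh+C/M,\ C/M)&\text{in the inexact case}.
 \end{cases}
\]
\end{lem}

\begin{proof}
Write $r_t=(u_t-u_{t_n})+\big(f(X_{t_n},t_n)-b_n(X_{t_n})\big)$. The vector
$X_{t_n}$ is measurable with respect to $\G_n\subset\F_{t_n}$, so Proposition
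\ref{prop:follmer} gives $\E[u_t\,|\,\G_n]=u_{t_n}$. Hence the first term has
conditional mean zero. It also follows that $u_{t_n}$ is the best
$\G_n$-measurable approximation of $u_t$ in $L^2$. Comparing it with
$f(X_{t_n},t)$, we get
\[
 \|u_t-u_{t_n}\|_{L^2}\le\|f(X_t,t)-f(X_{t_n},t)\|_{L^2}
 \le L_f\big(\hat L_fh+\sqrt{\beta dh}\big)\le C\sqrt{dh}.
\]
The second term does not depend on $t$, and it vanishes in the exact case. In
the inexact case the samples $(\xi_{n,j})_{j\le M}$ are independent of $\G_n$,
so Lemma \ref{lem:mc} applies conditionally on $\G_n$ with $x=X_{t_n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact} and Theorem \ref{thm:inexact}}
\label{sec:proof}

Let $\hat\mu$ be the law of the output of the sampler, that is, of $Y_1$ or of
$\tilde Y_1$. We show that
\begin{equation}\label{eq:key}
 \KL(\mu\,|\,\hat\mu)\le\frac{2(1+L_f)^2}{\beta}
 \big(\delta^2+\sigma^2h\,\ell_h\big).
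\end{equation}

\medskip\noindent\textbf{Step 1: the change of measure.}
For $t<1$ define $a_t$ and $Z_t$ by \eqref{eq:shift}, with $r$ from
\eqref{eq:r}. Since $\|a_t\|\le2\hat L_f|\ln(1-t)|$, the process $Z$ extends
continuously to $[0,1]$, with $Z_0=0$ and $Z_1=X_1$. The derivative of
$(1-t)a_t$ is $r_t-a_t$. Therefore, on $I_n$,
\[
 \mathrm{d}Z_t=\big(b_n(X_{t_n})+a_t\big)\dd t+\sqrt\beta\dd W_t
 =b_n(Z_{t_n})\dd t+\sqrt\beta\dd\hat W_t,
\]
where
\[
 \hat W_t:=W_t+\int_0^t\theta_s\dd s,\qquad
 \theta_t:=\frac{a_t+b_n(X_{t_n})-b_n(Z_{t_n})}{\sqrt\beta}
 \quad\text{for }t\in I_n .
\]
Integrating over each $I_n$, we see that $X_1=Z_1$ is exactly the output of
the sampler run on $(\xi,\hat W)$ in place of $(\xi,W)$.

The process $\theta$ is $(\F_t)$-adapted and right-continuous. Because
$X_{t_n}-Z_{t_n}=(1-t_n)a_{t_n}$,
\begin{equation}\label{eq:theta}
 \sqrt\beta\,\|\theta_t\|\le\|a_t\|+L_f\|a_{t_n}\|,\qquad t\in I_n .
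\end{equation}
In particular $\|\theta_t\|\le C|\ln(1-t)|$. As $\int_0^1\ln^2(1-t)\dd t=2$,
we may apply (G). Under the resulting measure $\QQ$, the family $\xi$ keeps
its law, and $\hat W$ is an $(\F_t)$-Brownian motion, hence independent of the
$\F_0$-measurable family $\xi$. So $(\xi,\hat W)$ has the same law under $\QQ$
as $(\xi,W)$ has under $\PP$. Thus $X_1$ has law $\hat\mu$ under $\QQ$, while
it has law $\mu$ under $\PP$. By (E) and (G),
\begin{equation}\label{eq:energy}
 \KL(\mu\,|\,\hat\mu)\le\KL(\PP\,|\,\QQ)
 =\frac12\int_0^1\|\theta_t\|_{L^2}^2\dd t .
\end{equation}
Here and below, expectations are taken under $\PP$.

\medskip\noindent\textbf{Step 2: the cost of the shift.}
Fix $t<1$ and put
\[
 w_n(t):=\int_{I_n\cap[0,t]}\frac{\mathrm{d}s}{1-s},\qquad
 A_n(t):=\int_{I_n\cap[0,t]}\frac{r_s-m_n}{1-s}\dd s .
\]
Then $a_t=\sum_nw_n(t)m_n+\sum_nA_n(t)$ and $\sum_nw_n(t)=|\ln(1-t)|$. Each
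$A_n(t)$ is $\G_{n+1}$-measurable and has conditional mean zero given $\G_n$,
so these vectors are orthogonal in $L^2$. Also
$\|A_n(t)\|_{L^2}\le\sigma w_n(t)$, since
$\|r_s-m_n\|_{L^2}\le\|r_s\|_{L^2}\le\sigma$. Hence
\[
 \|a_t\|_{L^2}\le\psi(t):=\delta\,|\ln(1-t)|
 +\sigma\Big(\sum_{n=0}^{N-1}w_n(t)^2\Big)^{1/2}.
\]
The function $\psi$ is nondecreasing, so \eqref{eq:theta} gives
$\sqrt\beta\,\|\theta_t\|_{L^2}\le(1+L_f)\psi(t)$. By Fubini's theorem,
\[
 \int_0^1w_n(t)^2\dd t
 =\int_{I_n}\int_{I_n}\frac{1-\max(s,s')}{(1-s)(1-s')}\dd s'\dd s
 =2\int_{I_n}\frac{t_{n+1}-s}{1-s}\dd s
 \le\frac{2h}{N-n},
\]
because the last integrand is largest at $s=t_n$, where it equals $1/(N-n)$.
Since $\sum_{k=1}^N1/k\le\ell_h$, we obtain
\[
 \int_0^1\psi(t)^2\dd t\le4\delta^2+4\sigma^2h\,\ell_h .
\]
Together with \eqref{eq:energy}, this proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 3: the two theorems.}
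Insert the values from Lemma \ref{lem:r} into \eqref{eq:key} and apply
Pinsker's inequality. In the exact case we get
$\|\hat\mu-\mu\|_{\TV}^2\le Cdh^2\ell_h$, which is Theorem \ref{thm:exact}. In
the inexact case we use $2h\ell_h/M\le h^2\ell_h^2+1/M^2$ to get
\[
 \|\hat\mu-\mu\|_{\TV}^2
 \le C\Big(dh^2\ell_h+\frac{h\ell_h}{M}+\frac1{M^2}\Big)
 \le C\Big(dh^2\ell_h^2+\frac1{M^2}\Big),
\]
which is Theorem \ref{thm:inexact}. \qed

\section{Conclusion and future work}
\label{sec:conclusion}

The total variation bounds of \cite{WZ} follow from three facts: the drifts
are bounded and Lipschitz in space, the F\"ollmer drift is a martingale, and
the Monte Carlo drift has bias and variance of order $1/M$. Girsanov's theorem
applied to $X$ itself would bound the relative entropy by a multiple of
$\sigma^2$. Applied to $Z$, which has the same endpoint, it gives a multiple
of $\delta^2+\sigma^2h\ell_h$.

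Wang and Zhang \cite[Section 7]{WZ} ask for a sampler with error
$\mathcal{O}(\sqrt d\,h)$ when the drift is only Lipschitz. Under Assumption
\ref{ass:g}, Theorem \ref{thm:exact} shows that the Euler scheme already
achieves this up to the factor $\sqrt{\ell_h}$. We leave open whether that
factor can be removed.

\appendix

\section{Proof of Proposition \ref{prop:follmer}}
\label{app}

The drift $f$ is continuous, and by Lemma \ref{lem:lip} it is bounded and
Lipschitz in $x$, uniformly in $t$. So \eqref{eq:sde} has a unique strong
solution. Apply (G) with $\theta=u/\sqrt\beta$, and call the resulting measure
$\PP_0$. Under $\PP_0$ the process $X/\sqrt\beta$ is a Brownian motion, and
the density $D_t$ of $\PP$ with respect to $\PP_0$ on $\F_t$ is the unique
solution of
\[
 \mathrm{d}D_t=\beta^{-1}D_t\,\langle u_t,\mathrm{d}X_t\rangle,\qquad D_0=1 .
\]
The function $q$ is smooth for $t<1$ and satisfies
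$\partial_tq+\frac\beta2\Delta q=0$, $\nabla q=\beta^{-1}qf$ and $q(0,0)=1$.
By It\^o's formula, $q(X_t,t)$ solves the same equation as $D_t$. Hence
$D_t=q(X_t,t)$ for $t<1$, and $D_1=g(X_1)$ by continuity. Since $X_1$ has law
$\mathcal{N}(0,\beta\mathbf{I}_d)$ under $\PP_0$, it has law $\mu$ under
$\PP$. Finally,
\[
 D_tu_t=\beta\nabla q(X_t,t)=\beta\,\E_{\PP_0}[\nabla g(X_1)\,|\,\F_t]
\]
is a $\PP_0$-martingale, so $u$ is a $\PP$-martingale by Bayes' rule. \qed

\end{document}
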